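# When Is Sequential Linearisation of a Nonlinear PDE Asymptotically Bayesian?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian process cannot be conditioned on a nonlinear partial differential equation (PDE) in closed form, so probabilistic solvers step through time and condition on linearised equations. This paper asks whether the resulting Gaussian is the Bayesian posterior. We measure the discrepancy in total variation, for the joint law of all grid values and for the marginal likelihood, with noise-free data and on average over the prior. An exact identity reduces the question to a single quadratic form. With tangent linearisation and a space–time Matérn prior of smoothness $\nu$, the discrepancy vanishes under uniform grid refinement for convection–diffusion–reaction systems on a cube of dimension $d\le3$, provided that $2<\nu<6-d/2$. The upper limit is sharp for Burgers' equation. With a modified initialisation and large $\nu$, the discrepancy vanishes for evolution systems of any order whose linearisations obey an energy estimate. For the one-dimensional Burgers equation, on the same grids, it vanishes neither with the lagged linearisation nor with the default tensor product prior of Wang et al. (2021).

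**Keywords.** Bernstein–von Mises theorem • extended Kalman filter • Matérn covariance • probabilistic numerics • uncertainty quantification

## 1 Introduction

A probabilistic numerical method reports a distribution in place of a single approximation. In the definition of Cockayne et al. (2019), the method is *Bayesian* if this distribution is the conditional law of a prior, given the finitely many evaluations that were made. For a linear PDE and a Gaussian prior that law is explicit. For a nonlinear PDE it is a non-Gaussian measure whose dimension grows with the grid.

Building on Chkrebtii et al. (2016), Wang et al. (2021) proposed to advance through time, replacing the differential operator at each step by a linear one built from earlier data. They were motivated by forcing terms, initial values and boundary values that are expensive to evaluate, so that numerical error cannot be made negligible and has to be reported.

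Their output is the posterior for a substitute likelihood, and its distance from the posterior for the PDE was left open. So was the choice of linearisation, which they identified as requiring an expert. Convergence of the mean would not settle either matter. The data are noise-free and their number diverges, so an error much smaller than a credible interval can still change the joint law.

This paper answers both questions for problems drawn from the prior, on uniform grids in a cube. We call a solver *asymptotically Bayesian* if its output on the grid and its predictive likelihood merge, in total variation, with their exact counterparts. The results are as follows.

1. For any non-degenerate Gaussian prior and any linearisation built from earlier data, the Kullback–Leibler cost of linearising is half the mean of an explicit quadratic form. The solver is asymptotically Bayesian if and only if that form tends to zero in probability (Theorem 1).
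2. One pass with tangent linearisation is asymptotically Bayesian for convection–diffusion–reaction systems with $d\le3$, under a space–time Matérn prior with $2<\nu<6-d/2$ (Theorem 2). No growth or smallness condition is placed on the nonlinearity.
3. With large $\nu$ and an initialisation that uses no further evaluations, the same holds for every evolution system whose linearisations obey an energy estimate (Theorem 3). Examples include degenerate parabolic, hyperbolic and dispersive equations.
4. In the setting of item 2, the linearisation must be asymptotically tangent (Theorem 4). For Burgers' equation no linearisation works, without a change of initialisation, if $\nu\ge6-d/2$ (Theorem 5) or if $d=1$ and the prior is the default Matérn tensor product (Theorem 6).

Section 2 describes the solver and the identity. Section 3 contains the positive results and Section 4 their converses. Section 5 concludes, and the proofs are in the appendix.

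## 2 Methods

We fix notation in Section 2.1 and define the solver in Section 2.2. Its distance from exact inference is computed in Section 2.3, with consequences for calibration in Section 2.4.

### 2.1 Set-Up and Notation

Let $\Gamma=[0,1]^d$, $\Omega_t=[0,t]\times\Gamma$ and $\Omega=\Omega_1$, and write $z=(t,x)$. We consider
$$Du(z):=Pu(z)+q(z,Ju(z))=f(z),\qquad z\in\Omega. \tag{1}$$
Here $u$ may be vector-valued, $P$ is a linear differential operator containing the time derivative, and $q$ is smooth. The vector $Ju$ lists the spatial derivatives on which $q$ may depend, beginning with order zero.

Let $\delta=1/n$. The *nodes* are $Z=\Omega\cap\delta\mathbb Z^{d+1}$, and those with $t=t_i:=i\delta$ form the *level* $Z_i$. The *differential data* are the values of $f$ on $Z$. The *side data* are prescribed linear functions of $Ju$ at prescribed nodes, with redundant ones discarded. The main example is *Dirichlet data*: the values of $u$ on $Z_0$ and at the nodes with $x\in\partial\Gamma$.

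We write $a\lesssim b$ if $a\le Cb$ for all small $\delta$, with $C$ independent of $\delta$.

### 2.2 The Sequential Solver

#### 2.2.1 Prior Distribution

Let $U$ be a centred Gaussian process with reproducing kernel Hilbert space $\mathcal H$, and put
$$W=(JU(z))_{z\in Z},\qquad V=(PU(z))_{z\in Z},\qquad Y=V+q(W).$$
Thus $Y$ is the vector of differential data generated by $U$. The side data $B$ are linear in $W$. We assume that $(W,V)$ has a density $\pi$. This holds for all priors used below, since $\mathcal H$ contains $C_c^\infty$ and $J$ involves no time derivative.

The *space–time Matérn prior* has independent stationary components on $\mathbb R^{d+1}$, with spectral density proportional to
$$\sigma^2\Big(1+\sum_{l=0}^d\rho_l^2\xi_l^2\Big)^{-s},\qquad s=\nu+\frac{d+1}2,$$
where the length-scales $\rho_l>0$ are fixed. Then $\mathcal H=H^s(\mathbb R^{d+1})$, with an equivalent norm (Kanagawa et al., 2018). For integers $p<\nu$, the samples lie in $C^p(\Omega)$ (Da Costa et al., 2023). Their norm in that space is integrable by Fernique's theorem, and their law has full support because $\mathcal H$ is dense.

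#### 2.2.2 Time Stepping

Starting from the prior, the solver performs three operations for each $i=0,\dots,n$:

1. Condition on the side data of level $i$.
2. For each $z\in Z_i$, choose an affine substitute $\ell_z$ for $q(z,\cdot)$.
3. Condition on $PU(z)+\ell_z(JU(z))=f(z)$ for $z\in Z_i$.

The coefficients of $\ell_z$ may be any measurable functions of the data already assimilated. We call such a rule a *causal linearisation*. If $\mu_z$ is the mean of $JU(z)$ after operation 1, the *tangent rule* is
$$\ell_z(w)=q(z,\mu_z)+\partial_wq(z,\mu_z)(w-\mu_z).$$
It differentiates only the known function $q$, so $f$ remains a black box. For $q=u\,\partial_xu$, Wang et al. (2021) use instead the *lagged rule* $\bar u_z\,\partial_xu$, where $\bar u_z$ is a prediction of $u(z)$.

The solver returns a Gaussian law $\tilde\Pi$ for $W$. It also returns the predictive likelihood $\tilde m(b,y)$, the product of the Gaussian predictive densities of all blocks of data.

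#### 2.2.3 The Exact Posterior

Let $m$ be the density of $(B,Y)$. The exact posterior $\Pi$ of $W$, given $(B,Y)=(b,y)$, has density proportional to $\pi(w,y-q(w))$ on the affine space $\{B=b\}$.

**Definition 1 (Asymptotically Bayesian).** The solver is *asymptotically Bayesian* if
$$\Delta:=\mathbb E\,d_{\rm TV}(\Pi,\tilde\Pi)+d_{\rm TV}(m,\tilde m)\to0\qquad\text{as }\delta\to0,$$
where the expectation is over the data $(B,Y)$ generated by $U$.

The first term concerns all nodes jointly. The second matters because the predictive likelihood is used to select hyper-parameters.

**Remark 1.** If $\Delta\to0$, then $d_{\rm TV}(\Pi,\tilde\Pi)\to0$ in probability under any fixed law for the solution that is absolutely continuous with respect to the prior. An example is the Matérn prior restricted to an arbitrarily small $C^p$ ball. Definition 1 makes no assertion about one individual solution.

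### 2.3 The Cost of Linearisation

Let $\mathbb P$ be the law of $(W,Y)$. Consider also a *surrogate experiment*, in which $U$ is drawn from the prior and the data are generated recursively as $Y_z=V_z+\ell_z(W_z)$. Let $\tilde{\mathbb P}$ be the law of $(W,Y)$ in that experiment.

**Lemma 1.** *In the surrogate experiment, each Gaussian law for $W$ computed by the solver is the true conditional law given the data assimilated so far, and $\tilde m$ is the density of the data. Moreover,*
$$d_{\rm TV}(\mathbb P,\tilde{\mathbb P})\le\Delta\le3\,d_{\rm TV}(\mathbb P,\tilde{\mathbb P}).$$

Let $S=\operatorname{Cov}(V\mid W)$ and $|\rho|_S^2=\rho^\top S^{-1}\rho$. Define
$$r_z=q(z,W_z)-\ell_z(W_z),\qquad A=|r|_S^2 .$$

**Theorem 1 (Cost of Linearisation).** *For every causal linearisation:*

*(a)* $\ \mathbb E\,{\rm KL}(\Pi\,\|\,\tilde\Pi)+{\rm KL}(m\,\|\,\tilde m)=\tfrac12\mathbb EA$.

*(b) For every $\eta>0$,* $\ \Delta\le3\min\{\mathbb P(A>\eta),\tilde{\mathbb P}(A>\eta)\}+\tfrac32\sqrt\eta$.

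*(c) The solver is asymptotically Bayesian if and only if $A\to0$ in $\mathbb P$-probability.*

Both results are proved in Appendix A.1. Part (b) drives the positive theorems. It allows $A$ to be estimated in the surrogate experiment, where the solver's errors are conditionally Gaussian with exactly the variances that it reports. We therefore never have to follow the propagation of linearisation error, or examine the non-Gaussian posterior.

### 2.4 Calibration of Uncertainty

Let $\bar\mu$ be the mean of $\tilde\Pi$.

**Corollary 1.** *Let the solution be drawn from the prior.*

*(a) A data-dependent set of $\tilde\Pi$-probability $1-a$ contains $W$ with probability within $\Delta$ of $1-a$.*

*(b) For any estimator $\hat W$ based on the same data, and any symmetric convex set $C$,*
$$\mathbb P(W-\hat W\in C)\le\mathbb P(W-\bar\mu\in C)+2\Delta.$$

*(c) Let the prior have amplitude $\sigma$, and let $\Delta$ refer to the tangent rule for this prior. Run that rule with amplitude $1$. Let $\hat\sigma^2$ be the mean square of the $N$ whitened prediction errors of the scalar differential data. For a coordinate $W_j$ not fixed by the side data, with reported standard deviation $\varsigma_j$, the law of $(W_j-\bar\mu_j)/(\hat\sigma\varsigma_j)$ is within $\Delta$ of Student's $t_N$ in total variation.*

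**Proof.** By Lemma 1 it suffices to verify each claim under $\tilde{\mathbb P}$, with $0$ in place of $\Delta$. There (a) is immediate and (b) is the inequality of Anderson (1955). For (c), the means and linearisations do not depend on the amplitude. The whitened prediction errors and $(W_j-\bar\mu_j)/\varsigma_j$ are therefore independent $\mathcal N(0,\sigma^2)$ variables. ∎

The divisor in $\hat\sigma^2$ is the number of differential data, where the formula printed in Wang et al. (2021) has the number of time levels.

### 2.5 Relation to Earlier Work

The tangent rule is the extended Kalman filter. It was applied to ODEs by Tronarp et al. (2019) and to PDEs by Krämer et al. (2022). Weiland and Hennig (2026) found empirically, for Burgers' equation, that one linearisation per step is as accurate as several. Kersting et al. (2020) bound the error and the credible width of certain ODE filters. For nonlinear PDEs, Chen et al. (2021) and Batlle et al. (2023) prove convergence of the posterior mode. These works do not bound the distance from the output to the exact posterior.

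Chen et al. (2024) describe the exact noise-free posterior, and conjecture that its non-Gaussian part is nearly Gaussian about its mode for dense collocation points. Theorems 2 and 3 establish asymptotic Gaussianity, on average over the prior, for the evolution equations that they cover. The closest theorem known to us is due to Gaudlitz and Wang (2026), who prove Bernstein–von Mises results in Wasserstein distance for a fixed solution. They assume noisy evaluations at random points, a truncated series prior and a globally bi-Lipschitz operator, and their Laplace approximation is centred at a global optimiser. Our results concern noise-free data, total variation and the output of a specified one-pass algorithm. Neither set of results contains the other.

Several tools are classical. Lemma 1 is an instance of conditionally Gaussian filtering (Liptser and Shiryaev, 2001). Theorem 1 is a discrete Girsanov argument, and (b) and (c) are elementary cases of the Hellinger-process method of Kabanov et al. (1986). These apply here because, once the whole of $W$ is conditioned on, causality makes $r$ a predictable drift. Morelande and García-Fernández (2013) used the divergence between joint laws to assess a single Kalman update. Deducing nonlinear results from linearised stability and high accuracy goes back to Strang (1964). The initialisation in Section 3.2 is modelled on the iteratively regularised Gauss–Newton method (Bakushinskii, 1992).

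## 3 Asymptotic Exactness

We first treat a parabolic class at the lowest possible smoothness, and then general systems at high smoothness.

### 3.1 Convection–Diffusion–Reaction Systems

Let $\alpha>0$, $P=\partial_t-\alpha\nabla^2$ and $Ju=(u,\nabla u)$, where $\nabla^2$ is the spatial Laplacian. Consider
$$Du=\partial_tu-\alpha\nabla^2u+\sum_{l=1}^da_l(z,u)\,\partial_{x_l}u+c(z,u) \tag{2}$$
with Dirichlet data. The matrices $a_l$ and the vector $c$ are arbitrary smooth functions.

**Theorem 2 (One Pass Suffices).** *Let $d\le3$, and use a space–time Matérn prior with $2<\nu<6-d/2$. Then the tangent rule is asymptotically Bayesian for (2).*

The proof is in Appendix A.3. The condition $\nu>2$ is needed for $DU$ to have point values at all. The common choice $\nu=5/2$ is covered in all three dimensions. The time step equals the spatial step, so no parabolic step-size restriction is imposed.

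### 3.2 General Evolution Systems

Let $u=(u_1,u_2)$, where $u_2$ is an optional multiplier such as a pressure. Fix $k\ge1$ and consider
$$Du=\partial_tu_1+P_0u+q(z,Ju),\qquad Ju=(\partial_x^\beta u_1)_{|\beta|\le k}, \tag{3}$$
where $P_0$ is a linear spatial operator of order at most $k$ with smooth coefficients.

The side data are $B_FJu(z)$ for $z\in Z\cap F$, for finitely many pairs of a set $F$ and a constant matrix $B_F$. One pair prescribes $u_1$ on $\{0\}\times\Gamma$. Every other $F$ is the product of $[0,1]$ with $\Gamma$ or with a face of $\Gamma$.

Write $L_uv=Pv+\partial_wq(z,Ju)Jv$ for the linearisation of $D$ at $u$.

**Assumption 1 (Energy Estimate).** There is an integer $\kappa\ge0$ such that each $u\in C^{k+\kappa}(\Omega)$ admits a finite $C_u$ with
$$\sup_{t'\le t}\|v_1(t')\|_{L^2(\Gamma)}\le C_u\Big(\sup_{t'\le t}\|L_uv(t')\|_{C^\kappa(\Gamma)}+\sum_F\|B_FJv\|_{C^\kappa(F\cap\Omega_t)}\Big)$$
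for all $t\in(0,1]$ and $v\in C^{k+\kappa}(\Omega)$.

This concerns the PDE alone, and permits any finite loss of derivatives.

**Proposition 1.** *Assumption 1 holds, with Dirichlet data for $u_1$, for:*

*(a) scalar second-order equations with $P_0=0$ and $q$ non-increasing in the Hessian, such as the porous medium operator $\partial_tu-\nabla^2(u^3)$, with $\kappa=0$;*

*(b) systems $\partial_tu+\sum_la_l(z,u)\partial_{x_l}u+c(z,u)$ with symmetric $a_l$, with $\kappa=0$;*

*(c) Schrödinger equations with a smooth nonlinearity of order zero, written as real systems, with $\kappa=2$;*

*(d) the Navier–Stokes and Euler operators $\partial_tu_1-\alpha\nabla^2u_1+(u_1\cdot\nabla)u_1+\nabla u_2$, $\alpha\ge0$, with $\operatorname{div}u_1$ as a further side datum on $\Omega$, with $\kappa=2$.*

**Initialisation.** Like a multistep method of high order, a solver with a very smooth prior needs a starting procedure. Let $p$ be the largest integer below $\nu$. Put $i_0=\lfloor s\rfloor+1$ and $Z_*=Z_0\cup\dots\cup Z_{i_0-1}$, and define
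$$\gamma_j=\min\{\tfrac12(10/9)^j,\,3p/5\},\qquad\eta_j=\delta^{\gamma_j},\qquad\lambda_j=\delta^{-d/2}\eta_j^{3/2}.$$
Let $j_*$ be the first index with $\gamma_j=3p/5$. It does not depend on $\delta$.

The *tempered initialisation* first assimilates the side data on $Z_*$. For $j=0,\dots,j_*-1$ it then:

1. adds fresh independent $\mathcal N(0,\lambda_j^2)$ noise to the values of $f$ on $Z_*$;
2. takes the tangent at the current mean at every node of $Z_*$;
3. conditions on the perturbed values, as noisy observations of the linearised operator.

Time stepping then starts at level $0$ with the unperturbed data. The perturbed copies are counted as data in $m$ and $\tilde m$. They do not change the exact posterior.

**Theorem 3 (General Systems).** *Let (3) satisfy Assumption 1, and use a space–time Matérn prior with $\nu>5(k+\kappa+d)$. Then the tangent rule with tempered initialisation is asymptotically Bayesian.*

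Theorem 3 and Proposition 1 are proved in Appendix A.4. The threshold on $\nu$ has not been optimised.

## 4 Assessment of the Design Choices

This section shows that the choices in Theorem 2 matter. The solver is that of Section 2.2, without tempered initialisation. By *Burgers' equation* we mean the scalar case of (2) with $q=u\,\partial_{x_1}u$. The proofs are in Appendices A.5–A.7.

### 4.1 Choice of Linearisation

**Theorem 4.** *Use a space–time Matérn prior with $\nu>2$.*

*(a) If a causal linearisation is asymptotically Bayesian for (2), then for every compact $\Omega'$ in the interior of $\Omega$,*
$$\delta^{d+1}\sum_{z\in Z\cap\Omega'}|\partial_w\ell_z-\partial_wq(z,W_z)|^2\to0\quad\text{in probability}.$$

*(b) Consider Burgers' equation with $d=1$ and $\nu<11/2$, and any causal rule of the form $\bar u_z\partial_xu+c_z$. For every $M>1$, with probability bounded away from zero as $\delta\to0$, some linear functional of $W$ receives a positive variance at least $M$ times smaller than under the tangent rule. Consequently $\liminf_{\delta\to0}\mathbb E\,d_{\rm TV}(\Pi,\tilde\Pi)>0$.*

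Thus the requirement of being Bayesian determines the slope of the linearisation. The lagged rule fails in the posterior itself, and can be over-confident by an arbitrary factor.

### 4.2 Smoothness of the Prior

**Theorem 5.** *For Burgers' equation with $d\le3$ and a space–time Matérn prior with $\nu\ge6-d/2$, no causal linearisation is asymptotically Bayesian.*

The range in Theorem 2 is therefore exact. The obstruction occurs in the first time step, which is why Theorem 3 changes the initialisation.

### 4.3 Matérn Tensor Product

**Theorem 6.** *For Burgers' equation with $d=1$ and the prior covariance $K_{3/2}(t,t')K_{5/2}(x,x')$, where $K_\nu$ is a univariate Matérn covariance, no causal linearisation is asymptotically Bayesian on the grids $Z$.*

This is the default prior of Wang et al. (2021). Under it, one part of the error is rough in time and another is rough in space. Their product is as large as the doubly rough part of the data, after summing over nodes, and no affine map accounts for it. The theorem concerns Definition 1, and does not say that the mean is inaccurate.

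## 5 Conclusion

Exact conditioning on a nonlinear evolution equation can be carried out, asymptotically and on average over the prior, by one pass of Gaussian conditioning. The output then has nominal coverage and its mean is asymptotically optimal, in the sense of Corollary 1. For (2) with $d\le3$, the tangent rule with a space–time Matérn $5/2$ prior achieves this. For Burgers' equation in one dimension, the lagged rule and the default tensor product prior each prevent it.

Several limitations remain. The theorems do not cover a single fixed solution, weak solutions or irregular grids. Assumption 1 is required at every $u$, which excludes $\partial_tu-\nabla^2(u^2)$ because prior samples change sign. Finally, we exploit no Markov structure, so the linear algebra is cubic in the number of nodes. That cost is acceptable mainly when evaluations of the data dominate.

## A Appendix

### A.1 Proof of Lemma 1 and Theorem 1

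**Proof of Lemma 1.** In the surrogate experiment, each block of data is an affine function of $(W,V)$ whose coefficients are determined by earlier blocks. By induction, the conditional law of $(W,V)$ is Gaussian and is updated exactly as in the solver. The conditional density of each block is its predictive density. This proves the first statement.

Form a third law from the marginal $m$ and the conditional $\tilde\Pi$. Its distances to $\mathbb P$ and $\tilde{\mathbb P}$ are the two terms of $\Delta$, which gives the lower bound. The second term is at most $d_{\rm TV}(\mathbb P,\tilde{\mathbb P})$, so the first is at most twice that. ∎

**Proof of Theorem 1.** Index the scalar coordinates of $Y$ in their order of assimilation. Write $S=CC^\top$ with $C$ lower triangular, and $\mathbb E[V\mid W]=MW$. Set
$$\zeta=C^{-1}(Y-q(W)-MW),\qquad a=C^{-1}r,$$
so that $A=|a|^2$. Let $\mathcal G_j=\sigma(W,\zeta_1,\dots,\zeta_j)$. It is also generated by $W$ and the first $j$ coordinates of $Y$. Since $B$ is a function of $W$, causality makes $r_1,\dots,r_j$, and hence $a_j$, measurable for $\mathcal G_{j-1}$.

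The law of $W$ is the same in both experiments. Under $\mathbb P$ we have $Y-q(W)=V$, and under $\tilde{\mathbb P}$ we have $Y-q(W)=V-r$. So, given $\mathcal G_{j-1}$, the variable $\zeta_j$ is $\mathcal N(0,1)$ under $\mathbb P$ and $\mathcal N(-a_j,1)$ under $\tilde{\mathbb P}$. Therefore
$$\Lambda:=\frac{d\tilde{\mathbb P}}{d\mathbb P}=\exp(-a^\top\zeta-A/2).$$

(a) The chain rule along $(\mathcal G_j)$ gives ${\rm KL}(\mathbb P\|\tilde{\mathbb P})=\frac12\mathbb EA$. The chain rule with the data taken first gives the left side of (a).

(b) Let $a_j'=a_j\mathbf 1\{\sum_{l\le j}a_l^2\le\eta\}$. This is predictable and $|a'|^2\le\eta$. Define $\Lambda'$ from $a'$ as above. Pinsker's inequality gives $\mathbb E(1-\Lambda')_+\le\sqrt\eta/2$. Since $\Lambda'=\Lambda$ on $\{A\le\eta\}$,
$$d_{\rm TV}(\mathbb P,\tilde{\mathbb P})=\mathbb E(1-\Lambda)_+\le\mathbb P(A>\eta)+\sqrt\eta/2 .$$
Replacing $(\zeta,a)$ by $(\zeta+a,-a)$ exchanges the two laws. Lemma 1 now gives (b).

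(c) Sufficiency follows from (b). Conversely, successive conditioning gives $\mathbb E\exp(-a^\top\zeta/2-A/8)=1$. Hence
$$\mathbb E\big[\Lambda^{1/2}(e^{A/8}-1)\big]=1-\mathbb E\Lambda^{1/2}\le\mathbb E(1-\Lambda)_+\le\Delta .$$
If $\Delta\to0$, then $\Lambda\to1$ in probability, and so $A\to0$ in probability. ∎

### A.2 Auxiliary Results

We use two standard consequences of orthogonal projection in $\mathcal H$.

First, the least norm of a function $R$ with $(JR,PR)=\xi$ on $Z$ is $(\xi^\top\operatorname{Cov}(W,V)^{-1}\xi)^{1/2}$. In particular,
$$|\rho|_S=\min\{\|R\|_{\mathcal H}:JR=0\text{ and }PR=\rho\text{ on }Z\}. \tag{4}$$

Second, after conditioning on linear functionals, the standard deviation of another functional is its supremum over the *admissible* $v$. These are the elements of the unit ball of $\mathcal H$ annihilated by the observed functionals. If a block of functionals $L_z$ is observed with noise variance $\lambda^2$, an upper bound results from relaxing its constraints to $\sum_z|L_zv|^2\le\lambda^2$.

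For a fixed $\beta_0\in C_c^\infty$ supported in the ball of radius $1/2$,
$$\Big\|\sum_zc_z\,\beta_0((\cdot-z)/\delta)\Big\|_{H^s}^2\lesssim\delta^{-2\nu}\sum_z|c_z|^2 . \tag{5}$$
Indeed, the supports are disjoint, so the squared $H^j$ norm is $\lesssim\delta^{d+1-2j}\sum|c_z|^2$ for integers $j$, and we interpolate.

We also need sampling inequalities of the kind in Narcowich et al. (2005). Recall that $i_0=\lfloor s\rfloor+1$. A *box* $G\subset\mathbb R^{d'}$ is a product of intervals with end-points in $\delta\mathbb Z$ and lengths at least $i_0\delta$. Let $G^+$ be its lattice points, and $G^-$ those on none of its upper faces. Write $|g|_{E}^2=\delta^{d'}\sum_{z\in E}|g(z)|^2$ for a set $E$ of lattice points.

**Lemma 2.** *Let $d'/2<\tau\le s$ and $\|g\|_{H^\tau(\mathbb R^{d'})}\lesssim1$. Uniformly over boxes:*

*(i)* $\|\partial^\beta g\|_{L^2(G)}\lesssim\delta^{-|\beta|}(|g|_{G^-}+\delta^\tau)$ *for $|\beta|\le\tau$;*

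*(ii)* $|g|_{G^+}\lesssim\|g\|_{L^2(G)}+\delta^\tau$;

*(iii)* $\|\partial^\beta g\|_{L^\infty(G)}\lesssim\delta^{-|\beta|}(\max_{G^-}|g|+\delta^{\tau-d'/2})$ *for $|\beta|<\tau-d'/2$;*

*(iv)* $\|g\|_{L^\infty(G)}\lesssim\delta^{-d'/b}\|g\|_{L^b(G)}+\delta^{\tau-d'/2}$ *for $b\ge1$.*

*If instead $\|g\|_{C^j(G)}\lesssim1$ with $j\le i_0$, then*

*(v)* $\|\partial^\beta g\|_{L^\infty(G)}\lesssim\delta^{-|\beta|}(\max_{G^-}|g|+\delta^j)$ *for $|\beta|\le j$.*

**Proof.** Cover $G$, with bounded overlap, by lattice cubes of side $i_0\delta$ contained in $G$. Rescale each to a fixed cube. There $g$ differs in $H^\tau$ from a polynomial of degree less than $\tau$ by at most a constant times its $H^\tau$ seminorm (Dupont and Scott, 1980). The points $\{0,\dots,i_0-1\}^{d'}$ determine such polynomials. So the rescaled $H^\tau$ norm is bounded by the seminorm plus either the nodal norm or an $L^b$ norm.

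Rescaling multiplies the seminorm by $\delta^{\tau-d'/2}$, and the squared seminorms on the original cubes have bounded sum. Sobolev embedding and summation give (i)–(iv). For (v), use a Taylor polynomial instead. ∎

We use repeatedly that restriction to a coordinate subspace of codimension $c$ maps $H^\tau$ boundedly into $H^{\tau-c/2}$ when $\tau>c/2$.

Finally, let $\mathcal T$ be the event that, whenever a tangent is taken, each coordinate of $W_z-\mu_z$ is bounded in modulus by $\log(1/\delta)$ times its reported standard deviation. By Lemma 1 and a Gaussian tail bound over polynomially many coordinates,
$$\tilde{\mathbb P}(\mathcal T)\to1. \tag{6}$$

### A.3 Proof of Theorem 2

**Lemma 3.** *For (2) with a space–time Matérn prior and $\nu>2$,*
$$|\rho|_S^2\asymp\delta^{4-2\nu}\sum_z|\rho_z|^2=\delta^{4-2s}|\rho|_Z^2 .$$

**Proof.** Take $\beta_0=-x_1^2/(2\alpha)$ near the origin. Then $R=\delta^2\sum_z\rho_z\beta_0((\cdot-z)/\delta)$ is feasible in (4), and (5) gives the upper bound. Any feasible $R$ vanishes on $Z$, so Lemma 2(i) gives $\|PR\|_{L^2(\Omega)}\lesssim\delta^{s-2}\|R\|_{\mathcal H}$. Lemma 2(ii), with $\tau=s-2$, gives the same bound for $|PR|_Z=|\rho|_Z$. ∎

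**Lemma 4.** *Let $d\le3$, $\nu>2$ and $\|v\|_{\mathcal H}\le1$. Suppose that $v$ has zero Dirichlet data on levels $0,\dots,i$, and that $|Pv|\le K|Jv|$ on levels $0,\dots,i-1$. Then on $Z_i$, with constants depending on $K$ but not on $i$,*
$$|v|\lesssim\delta^{s-5/2},\quad|\nabla v|\lesssim\delta^{\nu-3/2}\qquad(i\ge i_0),$$
$$|v|\lesssim\delta^{\min(\nu-1,2)},\quad|\nabla v|\lesssim\delta^{\min(\max(\nu-2,1),2)}\qquad(i<i_0).$$

**Proof.** *Boundary values.* Let $i_0\le j\le i$. Fix $\omega\in C_c^\infty(-1,1)$ with $\omega(0)=1$, and put
$$E_lv=\omega(x_l/\delta)\,v|_{x_l=0}+\omega((1-x_l)/\delta)\,v|_{x_l=1},\qquad v^\circ=\prod_{l=1}^d(I-E_l)v. \tag{7}$$
The $E_l$ commute, so $v^\circ=0$ for $x\in\partial\Gamma$.

Each term of $v-v^\circ$ is a product of $c$ cut-offs with a trace of $v$ on a lateral face of codimension $c$, where $1\le c\le d$. The trace is bounded in $H^{s-c/2}$ and vanishes at the nodes up to level $j$. By Lemma 2(i), its derivatives of order $b\le2$ have $L^2$ norm $\lesssim\delta^{s-c/2-b}$ up to time $t_j$. Each cut-off contributes $\delta^{1/2}$, and a further $\delta^{-1}$ per derivative. Hence
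$$\|\partial^\beta(v-v^\circ)\|_{L^2(\Omega_{t_j})}\lesssim\delta^{s-|\beta|},\qquad|\beta|\le2 .$$
On an interval of length at least $\delta$ we have $\sup|g|^2\lesssim\delta^{-1}\int|g|^2+\delta\int|g'|^2$. It follows that $\|(v-v^\circ)(t)\|_{H^1(\Gamma)}\lesssim\delta^{s-3/2}$ for $t\le t_j$. Lemma 2(i) also gives $\|v(0)\|_{H^1(\Gamma)}\lesssim\delta^{s-3/2}$.

*Energy estimate.* Since $v^\circ$ is $C^2$ and vanishes on $\partial\Gamma$, integration by parts gives
$$\alpha\frac{d}{dt}\|\nabla v^\circ\|_{L^2(\Gamma)}^2\le\|Pv^\circ\|_{L^2(\Gamma)}^2 .$$
Put $X_j=\sup_{t\le t_j}\|v(t)\|_{H^1(\Gamma)}^2$. Poincaré's inequality and the preceding bounds give
$$X_j\lesssim\delta^{2s-4}+\|Pv\|_{L^2(\Omega_{t_j})}^2 .$$
Apply Lemma 2(i) to $Pv$, with $\tau=s-2$. Only levels below $j$ occur, and there $|Pv|\le K|Jv|$. Then apply Lemma 2(ii) to $Jv(t_l,\cdot)$, with $\tau=s-3/2$. The result is
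$$X_j\lesssim\delta^{2s-4}+\delta\sum_{l<j}X_l,\qquad i_0\le j\le i .$$
For $j=i_0$ the last term is at most $i_0\delta X_{i_0}$ and can be absorbed. The discrete Grönwall lemma then gives $X_i\lesssim\delta^{2s-4}$.

Now use Lemma 2(iv) on the slice $t=t_i$. For $v$, take $b=6$ and use $H^1(\Gamma)\subset L^6(\Gamma)$, obtaining $|v|\lesssim\delta^{s-2-d/6}+\delta^\nu\lesssim\delta^{s-5/2}$. For $\nabla v$, take $b=2$, obtaining $|\nabla v|\lesssim\delta^{s-2-d/2}+\delta^{\nu-1}\lesssim\delta^{\nu-3/2}$.

*Early levels.* Lemma 2(iii) gives $|\partial_x^\beta v(0,\cdot)|\lesssim\delta^{\nu-|\beta|}$ for $|\beta|\le2$, which settles $i=0$. If $i\ge1$, the hypothesis on $Z_0$ gives $|\partial_tv|\lesssim\delta^{\nu-2}$ there. By Lemma 2(iii), with $\tau=s-3/2$,
$$|\partial_tv(0,\cdot)|\lesssim\delta^{\nu-2},\qquad|\nabla\partial_tv(0,\cdot)|\lesssim\delta^{\nu-3}\qquad\text{on }\Gamma.$$
Since $v$ is bounded in $C^2$, Taylor's theorem gives $|v|\lesssim\delta^{\nu-1}+\delta^2$ and $|\nabla v|\lesssim\delta$ for $t\le i_0\delta$. If $\nu>3$, then $v$ is bounded in $C^3$ and also $|\nabla v|\lesssim\delta^{\nu-2}+\delta^2$. ∎

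**Proof of Theorem 2.** Work in the surrogate experiment. By Lemma 1, $|\mu_z|$ is at most the conditional mean of $\max_{z'}|W_{z'}|$, given the data assimilated when $\mu_z$ is computed. These conditional means form a martingale, with expectation $\lesssim\mathbb E\|U\|_{C^1}$. By Doob's and Markov's inequalities, all $|\mu_z|$ and $|W_z|$ are at most $K$, outside an event of probability $C/K$.

Suppose that these bounds and $\mathcal T$ hold. The tangent slopes are then bounded, so Lemma 4 applies to every admissible $v$ and bounds the reported standard deviations.

Write $W_z-\mu_z=(e,e')$ for the value and gradient errors. Since $q$ is affine in the gradient, $|r_z|\lesssim|e|^2+|e||e'|$. In Lemma 4 the bound for $v$ is no larger than that for $\nabla v$. Hence, for $z\in Z_i$,
$$|r_z|\lesssim\log^2(1/\delta)\times\begin{cases}\delta^{s+\nu-4},&i\ge i_0,\\ \delta^{\min(\nu,4)},&i<i_0.\end{cases}$$
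There are $O(\delta^{-d-1})$ nodes of the first kind and $O(\delta^{-d})$ of the second. Lemma 3 gives
$$A\lesssim\log^4(1/\delta)\big(\delta^{2\nu-4}+\delta^{4-d-2(\nu-4)_+}\big).$$
Both exponents are positive in the stated range. By (6), and since $K$ is arbitrary, $A\to0$ in $\tilde{\mathbb P}$-probability. Theorem 1(b) completes the proof. ∎

The argument also shows that $\max_z|W_z-\mu_z|\to0$ in probability under $\tilde{\mathbb P}$, and therefore under $\mathbb P$.

### A.4 Proof of Theorem 3 and Proposition 1

Note that $p\ge5(k+\kappa+d)$ and $\nu\le p+1$.

**Lemma 5.** *Let $\|u\|_{C^p}\le K$, $C_u\le K$, $i\ge i_0$ and $\|v\|_{\mathcal H}\le1$. Suppose that $v$ has zero side data on levels below $i$. Put*
$$X=\sup_{\Omega_{t_i}}|Jv|,\qquad\varrho=\max_{l<i}\Big(\delta^d\sum_{z\in Z_l}|L_uv(z)|^2\Big)^{1/2}.$$
*If $\varrho\lesssim a+\eta X$, then $X\lesssim a^{3/4}+\eta^3+\delta^{3p/5+3/4}$.*

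**Proof.** The functions $L_uv$ and $Jv$ are bounded in $C^{p-k}$. For $t\le t_i$, cover $\{t\}\times\Gamma$ with bounded overlap by lattice cubes of side $i_0\delta$ in $\Omega_{t_i}$. Apply Lemma 2(v) on each, square and sum. This gives $\|L_uv(t)\|_{L^2(\Gamma)}\lesssim\varrho+\delta^{p-k}$. The same lemma gives $\|B_FJv\|_{C^\kappa(F\cap\Omega_{t_i})}\lesssim\delta^{p-k-\kappa}$.

On $\Gamma$, for integers $0\le j<j'$, the Gagliardo–Nirenberg inequality reads
$$\|g\|_{C^j}\lesssim\|g\|_{L^2}^{1-\theta}\|g\|_{C^{j'}}^\theta,\qquad\theta=\frac{j+d/2}{j'+d/2}.$$
Apply it to $L_uv(t)$ with $(j,j')=(\kappa,p-k)$. Then use Assumption 1, and apply it to $v_1(t)$ with $(j,j')=(k,p)$. The two values of $\theta$ sum to at most $(k+\kappa+d)/(p-k)\le1/4$. Since $\varrho\lesssim1$, we obtain
$$X\lesssim(\varrho+\delta^{p-k-\kappa})^{3/4}.$$
Finally, $p-k-\kappa\ge4p/5+1$, and Young's inequality gives $C(\eta X)^{3/4}\le X/2+C'\eta^3$. ∎

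**Proof of Theorem 3.** Augment $V$ by the blocks $(V_z+\lambda_j\xi_{j,z})_{z\in Z_*}$, where the $\xi_{j,z}$ are the standard normal noise variables. The augmented pair $(W,V)$ is Gaussian and non-degenerate, so Lemma 1 and Theorem 1 apply to it.

Keep $S$ for the original conditional covariance, and let $r_{j,z}$ be the remainder in round $j$. Factorising the conditional density of the augmented vector gives
$$A=|r|_S^2+\sum_{j<j_*}\lambda_j^{-2}\sum_{z\in Z_*}|r_{j,z}-r_z|^2 . \tag{8}$$

Work in the surrogate experiment. The set of $u$ with $\|u\|_{C^p}\le K$ that satisfy Assumption 1 with constant $K$ is closed. Its prior probability tends to one as $K\to\infty$. Suppose that $U$ lies in it and that $\mathcal T$ holds. We claim that, for small $\delta$,

- $|W_z-\mu_z|\le\eta_j$ in round $j$;
- $|W_z-\mu_z|\le\eta_*:=\delta^{3p/5}$ throughout time stepping.

Before round $0$, an admissible $v$ has $v_1=0$ on $Z_0$. Lemma 2(v) and boundedness of $\partial_tJv$ give $|Jv|\lesssim\delta$ on $Z_*$. Since $\eta_0=\delta^{1/2}$, the claim holds for $j=0$.

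Suppose that it holds in round $j$. At each node of $Z_*$, the tangent operator applied to $v$ differs from $L_Uv$ by $O(\eta_j|Jv|)$. After this round, every admissible $v$ therefore satisfies the hypothesis of Lemma 5, with $u=U$, $i=i_0$, $\eta=\eta_j$ and $a=\delta^{d/2}\lambda_j=\eta_j^{3/2}$. The standard deviations on $Z_*$ are thus
$$\lesssim\eta_j^{9/8}+\delta^{3p/5+3/4}\lesssim\delta^{1/144}\eta_{j+1}.$$
The factor $\delta^{1/144}$ absorbs the logarithm in $\mathcal T$ and the constants, which proves the claim for the next round.

Further conditioning only reduces standard deviations. The bound after the last round therefore proves the claim on levels $i<i_0$. For $i\ge i_0$, suppose that it holds on all earlier levels. Lemma 5, with $a=0$ and $\eta=\eta_*$, bounds the standard deviations on $Z_i$ by $C\delta^{3/4}\eta_*$, with $C$ independent of $i$. This closes the induction.

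Consequently $|r_{j,z}|\lesssim\eta_j^2$ and $|r_z|\lesssim\eta_*^2$. The $j$th term of the sum in (8) is $\lesssim\lambda_j^{-2}\delta^{-d}\eta_j^4=\eta_j$, which tends to zero.

For the first term, take $\beta_0=t$ near the origin. The function with $R_1=\delta\sum_zr_z\beta_0((\cdot-z)/\delta)$ and $R_2=0$ is feasible in (4). By (5),
$$|r|_S^2\lesssim\delta^{2-2\nu}\delta^{-d-1}\delta^{12p/5}\le\delta^{2p/5-d-1}\to0 .$$
So $A\to0$ in $\tilde{\mathbb P}$-probability, and Theorem 1(b) applies. ∎

**Proof of Proposition 1.** In (a), $L_u$ is a possibly degenerate parabolic operator with bounded coefficients, and the weak maximum principle gives the estimate.

In (b), test $L_uv$ against $v$. Symmetry reduces the first-order terms to $O(\|v\|_{L^2(\Gamma)}^2)$ and a boundary integral controlled by the side data. Grönwall's lemma concludes.

For (c) and (d), define $v^\circ$ from $v_1$ by (7), with $1$ in place of $\delta$. Then $\|v_1-v^\circ\|_{C^2(\Omega_t)}$ is controlled by the side data. In (c), test against $v^\circ$. The Laplacian term in $v^\circ$ is skew and drops out, and Grönwall's lemma applies.

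In (d), also subtract $\mathcal B\operatorname{div}v^\circ$ from $v^\circ$. Here $\mathcal B$ is Bogovskiĭ's operator, a bounded linear right inverse of the divergence from mean-zero $L^2(\Gamma)$ to $H_0^1(\Gamma)$ (Galdi, 2011, Section III.3). The new $v^\circ$ is divergence-free, and $v_1-v^\circ$ is controlled in $C^1([0,t];H^1)$ by the side data. Testing against $v^\circ$ removes the pressure. The viscous term in $v^\circ$ has a favourable sign, and its transport term is $-\frac12\int\operatorname{div}u_1\,|v^\circ|^2$. Young's inequality and Grönwall's lemma handle the remaining terms. ∎

### A.5 Proof of Theorem 4

Let $\chi\in\mathcal H$ have zero side data. The pairs $(W,Y)$ and $(W+J\chi,Y)$ have the same data, and hence the same linearisation. The remainder of the second pair is
$$r_z^\chi=q(z,W_z+J\chi(z))-\ell_z(W_z+J\chi(z)).$$

**Lemma 6.** *Under $\mathbb P$, the laws of $r^\chi$ and $r$ are within total variation distance*
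$$\|\chi\|_{\mathcal H}+\mathbb E\min\{1,|D(U+\chi)-DU|_S\}.$$

**Proof.** Let $\rho=D(U+\chi)-DU$ on $Z$, which is a function of $W$. The pair $(W+J\chi,Y+\rho)$ is the one generated by $U+\chi$. By the Cameron–Martin formula and Pinsker's inequality, its law is within $\|\chi\|_{\mathcal H}$ of $\mathbb P$. Given $W$, the vectors $Y$ and $Y+\rho$ are Gaussian with covariance $S$, so their laws are within $\min\{1,|\rho|_S\}$. ∎

**Proof of (a).** Let $\phi$ be smooth with compact support in the interior of $\Omega$, and take $\chi=\epsilon\delta^{s-2}\phi$ with $0<\epsilon\le1$. By Lemma 3, $|D(U+\chi)-DU|_S\le\epsilon C(U)$, where $C(U)$ is finite and independent of $\epsilon$ and $\delta$. The bound of Lemma 6 is therefore at most $h(\epsilon)+o(1)$, where $h(\epsilon)=\mathbb E\min\{1,\epsilon C(U)\}$ tends to zero with $\epsilon$.

By Theorem 1(c), $|r|_S\to0$ in probability. Hence $\limsup_{\delta\to0}\mathbb P(|r^\chi-r|_S>\eta)\le h(\epsilon)$ for each $\eta>0$. Also
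$$r^\chi-r=\epsilon\delta^{s-2}(\partial_wq-\partial_w\ell)J\phi+O(\delta^{2s-4}),$$
with a constant depending on $U$. By Lemma 3,
$$\limsup_{\delta\to0}\mathbb P\big(|(\partial_wq-\partial_w\ell)J\phi|_Z>\eta\big)\le h(\epsilon)$$
for each $\eta>0$. Let $\epsilon\to0$. To conclude, choose $\phi$ equal near $\Omega'$ to each coordinate vector, and to $x_l$ times each coordinate vector. ∎

**Proof of (b).** The density of $\tilde\Pi$ on $\{B=b\}$ is proportional to $\pi(w,y-\ell(w))$. Let $\mathcal Q$ be its precision form, and let $\phi\in\mathcal H$ have zero side data. Then $\mathcal Q(J\phi)^{1/2}$ is the $\operatorname{Cov}(W,V)^{-1}$-norm of
$$(J\phi,-\partial_w\ell\,J\phi)=(J\phi,P\phi)-(0,P\phi+\partial_w\ell\,J\phi).$$
It therefore differs from $|P\phi+\partial_w\ell\,J\phi|_S$ by at most $\|\phi\|_{\mathcal H}$.

Choose a non-negative $g_0\in C_c^\infty(0,1)$ that is positive exactly on an interval $I$. Choose $g_1\in C_c^\infty(I)$ with $\int g_1=0$ and $|g_1|\le g_0/2$. Arrange that both are non-zero constants on a subinterval $I'$. For large $\lambda$ put
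$$\phi(t,x)=t\,\big(g_0(x)+g_1(x)\sin\lambda t\big)$$
on $\Omega$, extended smoothly with compact support.

For a lagged rule, $P\phi+\partial_w\ell\,J\phi=\partial_t\phi$ when $x\in I'$, whatever the values $\bar u_z$. Lemma 3 gives $\mathcal Q_{\rm lag}(J\phi)\ge c\lambda^2\delta^{4-2s}$ for small $\delta$, with $c$ independent of $\lambda$.

On the other hand, $L_u\phi=P\phi+\partial_x(u\phi)$. For $\vartheta\in C_c^\infty((0,1)\times I)$, the choice $u=\vartheta/\phi$ gives $L_u\phi=P\phi+\partial_x\vartheta$. The functions $\partial_x\vartheta$ are dense among the elements of $L^2((0,1)\times I)$ with zero mean in $x$. Moreover $P\phi$ vanishes for $x\notin I$, and $\int P\phi\,dx=\int g_0\,dx$. So there is a constant $C_0$, independent of $\lambda$, for which $\{u:\|L_u\phi\|_{L^2(\Omega)}<C_0\}$ is non-empty. This set is open in $C^1$, and thus has positive prior probability.

For the tangent rule, the remark ending Appendix A.3 shows that $|P\phi+\partial_w\ell\,J\phi|_Z\to\|L_U\phi\|_{L^2(\Omega)}$ in probability. Fix $\lambda$ large enough. By Lemma 3, with probability bounded away from zero,
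$$\mathcal Q_{\rm lag}(J\phi)\ge M\,\mathcal Q_{\rm tan}(J\phi).$$
The functional $w\mapsto\mathcal Q_{\rm lag}(J\phi,w)$ has variance $\mathcal Q_{\rm lag}(J\phi)$ under the lagged output. Under the tangent output its variance is at least $\mathcal Q_{\rm lag}(J\phi)^2/\mathcal Q_{\rm tan}(J\phi)$. This proves the first claim.

Two normal laws with variance ratio at least $2$ are a fixed distance apart in total variation, whatever their means. The tangent output merges with $\Pi$ by Theorem 2, which gives the second claim. ∎

### A.6 Proof of Theorem 5

Take a non-zero $g\in C_c^\infty((0,1)^d)$, and $\chi\in\mathcal H$ equal to $t^2g(x)$ on $\Omega$. The functions $U$ and $U\pm\chi$ have the same side data, and the same differential data on $Z_0$. They therefore lead to the same $\ell_z$ on $Z_1$. Regard $r$ and $A$ as functions of the solution that generates the data. For $z\in Z_1$,
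$$r_z(U+\chi)+r_z(U-\chi)-2r_z(U)=2\delta^4g\,\partial_{x_1}g .$$
By the lower bound in Lemma 3, restricted to $Z_1$,
$$A(U+\chi)^{1/2}+A(U-\chi)^{1/2}+2A(U)^{1/2}\gtrsim\delta^{2-\nu}\delta^{4-d/2}\ge1 .$$
The laws of $U\pm\chi$ are equivalent to the prior. If $A(U)$ tended to zero in probability, so would all three terms, which is a contradiction. Apply Theorem 1(c). ∎

### A.7 Proof of Theorem 6

Here $\mathcal H=H^2(\mathbb R)\otimes H^3(\mathbb R)$, with squared norm equivalent to $\sum_{a\le2,b\le3}\|\partial_t^a\partial_x^bv\|_{L^2}^2$.

*Two bounds for $|\cdot|_S$.* Let $T$ be the undivided forward difference, with step $\delta$, of order two in $t$ and three in $x$. Write the differences as integrals and apply Cauchy–Schwarz. This bounds $|T\partial_tR(z)|$ and $|T\partial_x^2R(z)|$ by $C\delta^3$ and $C\delta^2$, respectively, times the $L^2$ norm of $\partial_t^2\partial_x^3R$ on the rectangle spanned by the stencil. Let $Z'=Z\cap[1/3,2/3]^2$. By (4) and bounded overlap we obtain the first inequality in
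$$\delta^{-4}\sum_{z\in Z'}|T\rho(z)|^2\lesssim|\rho|_S^2\lesssim\delta^{-4}\sum_{z\in Z}|\rho_z|^2 . \tag{9}$$
The second follows from the function $R$ used in Lemma 3.

*Two perturbations.* Fix $z^*=(t^*,x^*)\in Z'$. Let $\omega\in C_c^\infty(-1/2,1/2)$ equal one near $0$, and let $g\in C_c^\infty(0,1)$ equal one on $[1/3,2/3]$. Put
$$\phi=\delta^{3/2}\,\omega\Big(\frac{t-t^*}\delta\Big)g(x),\qquad\psi=\delta^{3/2}g(t)\,(x-x^*)\,\omega\Big(\frac{x-x^*}\delta\Big).$$
Both have bounded norm and zero side data. We claim that, for $0<\epsilon\le1$ and $\chi\in\{\epsilon\phi,\epsilon\psi,\epsilon\phi+\epsilon\psi\}$,
$$\mathbb E\,|D(U+\chi)-DU|_S\lesssim\epsilon, \tag{10}$$
uniformly in $z^*$.

For $\chi=\epsilon\phi$, the nodal vector in (10) is supported on the row $t=t^*$. There it equals $\epsilon\delta^{3/2}F(x)$, where
$$F=\partial_x\big(g\,U(t^*,\cdot)\big)-\alpha g''+\epsilon\delta^{3/2}gg'.$$
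For $\chi=\epsilon\psi$, it is supported on the column $x=x^*$. There it equals $\epsilon\delta^{3/2}F(t)$, where $F=g\,U(\cdot,x^*)$.

The processes $U(t^*,\cdot)$ and $U(\cdot,x^*)$ have spectral densities comparable to $(1+\xi^2)^{-3}$ and $(1+\xi^2)^{-2}$. Split each at frequency $\delta^{-2/3}$, and write $F=F_1+F_2$, with $F_2$ the contribution of the high frequencies. In both cases $\mathbb EF_2^2\lesssim\delta^2$ pointwise. In the first case $\mathbb E\|F_1\|_{H^3}^2\lesssim\delta^{-2}$, and in the second $\mathbb E\|F_1\|_{H^2}^2\lesssim\delta^{-2/3}$.

By (9), the part due to $F_2$ has expected squared norm $\lesssim\delta^{-4}\delta^{-1}\epsilon^2\delta^3\delta^2=\epsilon^2$. For the part due to $F_1$, the following functions are feasible in (4), for the row and the column respectively:
$$\epsilon\delta^{3/2}(t-t^*)\,\omega\Big(\frac{t-t^*}\delta\Big)F_1(x),\qquad-\frac{\epsilon\delta^{3/2}}{2\alpha}F_1(t)\,(x-x^*)^2\,\omega\Big(\frac{x-x^*}\delta\Big).$$
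Their norms are $\lesssim\epsilon\delta\|F_1\|_{H^3}$ and $\lesssim\epsilon\delta\|F_1\|_{H^2}$. This proves (10) for the first two choices of $\chi$.

For the third choice, the nodal vector is the sum of the previous two and $\epsilon^2\partial_x(\phi\psi)$. The last term equals $\epsilon^2\delta^3$ at $z^*$ and vanishes at all other nodes. Its norm is $\lesssim\epsilon^2\delta$ by (9). This proves (10).

*Conclusion.* By Lemma 6, we can fix $\epsilon>0$ so that each of the three vectors $r^\chi$ has a law within $1/15$ of that of $r$. Since every $\ell_z$ is affine,
$$r^{\epsilon\phi+\epsilon\psi}-r^{\epsilon\phi}-r^{\epsilon\psi}+r=\epsilon^2\delta^3\,\mathbf 1_{\{z^*\}}.$$
Apply $T$ at $z^*$. At least one of the four terms has modulus at least $\epsilon^2\delta^3/4$. Therefore
$$1\le4\,\mathbb P\big(|Tr(z^*)|\ge\epsilon^2\delta^3/4\big)+3/15,$$
and this probability is at least $1/5$ for every $z^*\in Z'$.

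The proportion of nodes of $Z'$ at which the inequality holds has mean at least $1/5$. It is thus at least $1/10$ with probability at least $1/10$. On that event, (9) gives $A\gtrsim\delta^{-4}\delta^{-2}\epsilon^4\delta^6=\epsilon^4$. So $A$ does not tend to zero in probability, and Theorem 1(c) completes the proof. ∎
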